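\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Asymptotics of MLE for multivariate stable law]
{Maximum likelihood estimation for stable law on $\R^d$ is asymptotically efficient if and only if $\alpha>d-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the maximum likelihood estimator of an $\alpha$-stable law on $\R^d$ when the index, the location and the whole spectral measure are unknown. The true spectral measure has a smooth positive density, while the measures over which the likelihood is maximized need not be smooth. We prove that the estimator is asymptotically normal and efficient for all smooth functionals if and only if $\alpha>d-1$. Thus the univariate theory extends to bivariate laws with finite mean, and no further. For $\alpha<d-1$ the estimator is not even $\sqrt n$-consistent, and the exact exponent of its rate is $\alpha/(\alpha+d-1)$. The cause is a bias of Neyman--Scott type produced by the largest observations. Restricting the likelihood to polynomial spectral densities of slowly growing degree restores efficiency for all $\alpha$ and $d$.
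\end{abstract}
\maketitle

\section{Introduction}
A non-Gaussian stable law on $\R^d$ is specified by an index $\alpha\in(0,2)$, a location $\mu$ and a finite measure $\Lambda$ on the unit sphere, called the spectral measure \cite{ST}. For $d=1$ the sphere has two points and the model has four parameters. In this case DuMouchel \cite{Du} proved asymptotic normality of the maximum likelihood estimator (MLE) apart from exceptional parameter values. Matsui \cite{Ma} used a continuous parameterization to cover the whole interior of the parameter space, including $\alpha=1$.

For $d\ge2$ the parameter is infinite dimensional. Estimators have been built from extreme observations \cite{CR}, from the empirical characteristic function (ch.f.) and one-dimensional projections \cite{NPM}, and from spherical harmonics \cite{PS}; see \cite{SU} for further references. Likelihood and Bayesian methods have been used in parametric subfamilies or after a discretization of $\Lambda$ \cite{No,Ts,Un}. We know of no limit theorem for MLE in the full model, nor of an estimator that has been proved efficient there. General theory does not suggest the answer. Maximization over an unknown measure is often consistent \cite{KW} and sometimes efficient \cite{vdV96}, whereas many nuisance parameters can spoil MLE \cite{NS}.

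In this paper we determine when the theorem of \cite{Ma} holds in $\R^d$. As in that paper, the likelihood is maximized over an arbitrary compact neighborhood of the true parameter. The topology for $\Lambda$ is the weak one, so that discrete measures are allowed and no smoothing parameter is involved. We assume that the true spectral measure has a smooth positive density, which corresponds to the condition $|\beta|<1$ on the univariate skewness. For smooth linear functionals of $(\alpha,\mu,\Lambda)$ we prove that
\[
 \text{error of MLE}=\text{efficient linear term}+O_P\big(n^{-\alpha/(\alpha+d-1)+\eps}\big).
\]
When $\alpha\le d-1$ we also exhibit a functional whose remainder exceeds $cn^{-\alpha/(\alpha+d-1)}$, with probability tending to one, along a sequence of sample sizes. Hence MLE is efficient exactly when $\alpha>d-1$. This condition always holds for $d=1$, means a finite mean for $d=2$, and never holds for $d\ge3$.

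The threshold has a simple explanation. An observation of size $r$ is essentially one large jump plus an error of order one, so it shows the direction of that jump with precision $1/r$. About $nr^{-\alpha}$ observations are this large, and the sphere has about $r^{d-1}$ cells of diameter $1/r$. The two numbers agree at $r=n^{1/(\alpha+d-1)}$. Each larger observation can be given its own atom of $\Lambda$, which absorbs the transversal part of its error. This pulls the fitted scale downwards, and the effect is negligible only if the number $n^{(d-1)/(\alpha+d-1)}$ of such observations is $o(\sqrt n)$.

The main difficulty is that the fitted spectral measure may be singular. Then the fitted density is not comparable with the true one, and tail bounds for scores like those in \cite{Ma} are not available. We replace them by a one-sided bound, and by an estimate showing that the Hellinger distance controls derivatives of the density. To detect the bias we use that a slightly shrunken stable sample looks, in its tails, like a slightly smaller sample. This ties the bias to the growth in $n$ of the likelihood ratio statistic.

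Several ideas come from earlier work. Near the Cauchy law, \cite[Section 4]{Ma} writes the Fisher information as a Sobolev inner product of derivatives of the ch.f., and our treatment of the information extends this observation. The Hellinger rate is proved by the method of Zhang \cite{Zh} for normal mixtures, where control of derivatives by the Hellinger distance is also known \cite{JZ}. For the use of approximate score equations in infinite dimension see \cite{WS,Sh}.

Section \ref{sec:pre} treats densities, scores and the Fisher information. Section \ref{sec:main} states the main results and proves their positive parts. The bias is established in Section \ref{sec:bias}, and Section \ref{sec:disc} lists remaining questions. Two technical proofs are given in the appendix.

\section{Preliminary results}\label{sec:pre}
Let $d\ge2$ and $q=d-1$. We write $S$ for the unit sphere, $B_R=\{|x|\le R\}$ and $\cF F(t)=\int e^{it\cdot x}F(x)dx$. The positive constants $c,C$ may change from line to line. We use the continuous parameterization (cf. \cite{AN}), with ch.f.
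\begin{gather*}
 \varphi_\theta=e^{\psi_\theta},\qquad \psi_\theta(t)=i\mu\cdot t+\int_S\omega_\alpha(t\cdot\xi)\Lambda(d\xi),\qquad\theta=(\alpha,\mu,\Lambda),\\
 \omega_\alpha(z)=-|z|^\alpha+iz(|z|^{\alpha-1}-1)\tan\frac{\pi\alpha}2
 =c_\alpha\int_0^\infty\frac{e^{irz}-1-iz\sin r}{r^{1+\alpha}}dr.
\end{gather*}
Here $c_\alpha^{-1}=\int_0^\infty(1-\cos r)r^{-1-\alpha}dr$, and expressions containing the tangent are extended to $\alpha=1$ by continuity. The parameter space $\Theta$ consists of all $\theta$ with $0<\alpha<2$ and $\Lambda$ not carried by a proper linear subspace. Measures have the weak topology. The parameter is identifiable, and we denote the law and its density by $P_\theta$ and $f_\theta$.

For $\rho>0$ we have
\begin{equation}\label{scal}
 \omega_\alpha(\rho z)=\rho^\alpha\omega_\alpha(z)+iz(\rho^\alpha-\rho)\tan(\pi\alpha/2),
\end{equation}
where the last coefficient is smooth in $(\alpha,\rho)$. With $e_a=\int_S|\eta_1|^ad\eta$,
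\begin{equation}\label{low}
\begin{split}
 \int_S\psi_\theta(\rho\eta)d\eta&=-\rho^\alpha e_\alpha\Lambda(S),\\
 \int_S\eta\,\psi_\theta(\rho\eta)d\eta&=i\rho e_2\mu+i(\rho^\alpha e_{1+\alpha}-\rho e_2)\tan\frac{\pi\alpha}2\int_S\xi\,\Lambda(d\xi).
\end{split}
\end{equation}
Since $(2^\alpha-2)\tan(\pi\alpha/2)$ never vanishes, $\alpha$, $\Lambda(S)$, $\int\xi\,d\Lambda$ and $\mu$ are smooth functions of the left sides at $\rho=1,2$.

The L\'evy measure is $\nu=c_\alpha r^{-1-\alpha}dr\,\Lambda(d\xi)$. If $\nu_1$ is its restriction to $\{r>1\}$, then
\begin{equation}\label{cp}
 f_\theta=e^{-\nu_1(\R^d)}\sum_{j\ge0}p_\theta*\nu_1^{*j}/j!,
\end{equation}
where $p_\theta$ is the density of the drift plus the small jumps. On compact subsets of $\Theta$, the exponent of $p_\theta$ has polynomially bounded derivatives and real part at most $C-c|t|^\alpha$. Hence $p_\theta$ stays in a bounded subset of the Schwartz space. In particular, each $\partial^\gamma f_\theta$ is bounded in $L^1\cap L^\infty$, and $P_\theta(|X|>r)\le Cr^{-\alpha}$.

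A \emph{direction} is a triple $u=(u_\alpha,u_\mu,\sigma)$, where $\sigma$ is a finite signed measure on $S$. We identify a function $h$ with $h(\xi)d\xi$ and with the direction $(0,0,h)$. Put
\[
 T^l_\sigma F(x)=\int_0^\infty\!\!\int_S\big\{F(x-r\xi)-F(x)+\sin r\;\xi\cdot\nabla F(x)\big\}\sigma(d\xi)\,\partial_\alpha^l(c_\alpha r^{-1-\alpha})dr.
\]
These convolution operators depend on the index $\alpha$. Let $D$ denote differentiation in $\theta$, and let $v=(v_\alpha,v_\mu,\sigma')$. The inversion formula gives
\begin{equation}\label{der}
\begin{split}
 Df_\theta[u]&=A_uf_\theta,\qquad A_u=u_\alpha T^1_\Lambda-u_\mu\cdot\nabla+T^0_\sigma,\\
 D^2f_\theta[u,v]&=\big(A_uA_v+u_\alpha v_\alpha T^2_\Lambda+u_\alpha T^1_{\sigma'}+v_\alpha T^1_\sigma\big)f_\theta.
\end{split}
\end{equation}

Let $\Delta_S$ be the Laplacian of $S$ and $\Pi_k$ the projection on spherical harmonics of degree $k$. The Sobolev space $V_s$, $s\in\R$, has the norm
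\[
 |u|_s^2=u_\alpha^2+|u_\mu|^2+\sum_{k\ge0}(1+k)^{2s}\|\Pi_k\sigma\|^2_{L^2(S)}.
\]
It is dual to $V_{-s}$ under $\langle g,u\rangle=g_\alpha u_\alpha+g_\mu\cdot u_\mu+\int g_\Lambda d\sigma$. If $\sigma$ has density $h$, we put $|u|_\infty=|u_\alpha|+|u_\mu|+\sup|h|$. Recall that $|u|_\infty\le C|u|_s$ for $s>q/2$.

\emph{Throughout, the true parameter is $\theta_0=(\alpha_0,\mu_0,\lambda_0)$, where $\lambda_0\in C^\infty(S)$ is strictly positive.} We abbreviate the subscript $\theta_0$ to $0$. The density of $e^{-\tau}X$ under $P_0$ is $f_0^\tau(x)=e^{d\tau}f_0(e^\tau x)$. We put
\[
 w(x)=(1+|x|)^{-d-\alpha_0},\qquad L(x)=\log(e+|x|),\qquad\|F\|_w^2=\int|F|^2/w.
\]
We have $w*w\le Cw$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{alg}
 \|F\|_1\le C\|F\|_w,\qquad\|F*G\|_w\le C\|F\|_w\|G\|_w.
\end{equation}

\subsection{Behavior of the density and its derivatives}
We begin with regular spectral measures. Let $\mathcal U$ be the set of $(\alpha_0,\mu,\lambda)$ with $\lambda$ continuous and positive, endowed with $|\cdot|_\infty$. For bounded $h$ define a function on $\R^d$ by
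\[
 \cE h(r\xi)=\big[(1-(r\vee1)^{-2}\Delta_S)^{-1}h\big](\xi).
\]
The resolvent is a Markov operator, so $|\cE h|\le|h|_\infty$. Estimates like (a) and (c) below are well known (see \cite{Wa}), and we include the short proofs.

\begin{lemma}\label{lem:reg}
{\rm(a)} Locally uniformly on $\mathcal U$, we have $f_\theta\asymp w$ and $|\partial^\gamma f_\theta|\le C_\gamma w$. Moreover $|\cF^{-1}(\chi/\varphi_\theta)|\le C_\chi w$ for $\chi\in C_c^\infty(\R^d)$.

{\rm(b)} If $|\partial^\gamma F|\le w$ for $|\gamma|\le2$, then at the index $\alpha_0$
\[
 |T_h^0F|\le Cw*(w|\cE h|),\qquad|T^l_hF|\le C|h|_\infty L^lw,\qquad\|T_h^0F\|_w\le C|h|_{-\alpha_0/2}.
\]

{\rm(c)} For $0\le\tau\le1$, $|f_0^\tau-e^{-\alpha_0\tau}f_0|\le C(1+|x|)^{-\alpha_0/2}w$.
\end{lemma}

\begin{proof}
(a) The upper bounds follow from \eqref{cp} and $\nu_1\le Cw$. The lower bound follows from the term $j=2$, since $\nu_1*\nu_1\ge cw$. The function $\cF^{-1}(\chi/\varphi_\theta)$ has an expansion like \eqref{cp}, with $-\nu_1$ in place of $\nu_1$ and another Schwartz function in place of $p_\theta$.

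(b) For $r\le1$, the expression in braces defining $T^0_hF$ is $O(r^2w(x))$, and so are its first two derivatives in $\xi$. We write $h=(1-\Delta_S)(1-\Delta_S)^{-1}h$ and integrate by parts on $S$. For $r>1$ we treat the last two terms in the braces in the same way. These parts contribute at most $Cw(x)\int_{B_1}|\cE h|$. For the remaining term we use
\[
 h=(1-r^{-2}\Delta_S)\cE h(r\,\cdot),\qquad|(1-r^{-2}\Delta_S)F(x-r\xi)|\le Cw(x-r\xi).
\]
This proves the first bound. The second follows directly from $w*(L^lw)\le CL^lw$. The third follows from the first and \eqref{alg}, because
\[
 \int w|\cE h|^2=\sum_k|\Pi_kh|_0^2\int_0^\infty\Big(1+\frac{k(k+d-2)}{(r\vee1)^2}\Big)^{-2}\frac{r^{d-1}dr}{(1+r)^{d+\alpha_0}}\le C|h|^2_{-\alpha_0/2}.
\]

(c) Consider the functions $F=a\nu_1+F'$ with finite norm $|a|+\sup(1+|x|)^{\alpha_0/2}|F'|/w$. Convolution is a bounded bilinear operation on this space. To see this, split the convolution integral into $|y|\le|x|/2$, $|x-y|\le|x|/2$ and the rest, and use
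\[
 |\nu(x-y)-\nu(x)|\le C(|y|/|x|)^{\alpha_0/2}w(x),\qquad|x|\ge2,\quad|y|\le|x|/2,
\]
together with $\int|y|^{\alpha_0/2}w<\infty$. By \eqref{cp}, $f_0$ belongs to the space. Now (c) follows from the homogeneity of $\nu$.
\end{proof}

The next three lemmas allow singular spectral measures. The first says that on $B_R$ the model has about $R^{d-1}$ degrees of freedom, rather than $R^d$.

\begin{lemma}\label{lem:ent}
Let $\mathcal G$ consist of the functions $f_\theta$ and $Df_\theta[\theta'-\theta]$, with $\theta,\theta'$ in a compact subset of $\Theta$. For $\eps>0$, $R\ge1$ and $0<a<1$, the class $\mathcal G$ is covered by $\exp(C_\eps R^qa^{-\eps})$ sets of diameter $a$ in the supremum norm on $B_R$.
\end{lemma}

\begin{proof}
For $F\in\mathcal G$ we have $F(e^\tau y)=(2\pi e^\tau)^{-d}\int e^{-it\cdot y}\cF F(e^{-\tau}t)dt$. By \eqref{scal} and $|\varphi_\theta(t)|\le e^{-c|t|^\alpha}$, each derivative of this function of $(\tau,y)\in[0,1]\times\R^d$ is bounded uniformly in $F$. The ball $B_R$ is covered by $[-1,1]^d$ and $O(R^q)$ cells $\{e^\tau y:0\le\tau\le1,\ y\in Q\}$, where $Q$ is a $q$-dimensional unit cube in a face of $[-2^l,2^l]^d$ and $1\le2^l\le R$. On each cell we use that a ball of $C^J([0,1]^d)$ has entropy $O(a^{-d/J})$ \cite[Theorem 2.7.1]{VW}, with $J$ large.
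\end{proof}

Fix small closed caps $S_1,\dots,S_d$ around the coordinate vectors, and $S_0$ around $-(1,\dots,1)/\sqrt d$. For a sufficiently small $m>0$,
\[
 \Theta_0=\{\theta:|\alpha-\alpha_0|\le m,\ |\mu|+\Lambda(S)\le1/m,\ \Lambda(S_j)\ge m\text{ for }0\le j\le d\}
\]
is a convex compact neighborhood of $\theta_0$ in $\Theta$.

\begin{lemma}\label{lem:one}
For $\theta,\theta'\in\Theta_0$, $j\ge1$ and $\eps>0$, we have $f_\theta(x)\ge c(1+|x|)^{-3d-2}$ and
\[
 \frac{Df_\theta[\theta'-\theta](x)}{f_\theta(x)}\ge-C_\eps(1+|x|)^\eps,\qquad|(x\cdot\nabla)^j\log f_\theta(x)|\le C_{j,\eps}(1+|x|)^\eps.
\]
\end{lemma}

Define
\[
 H^2(\theta)=\int\big(\sqrt{f_\theta}-\sqrt{f_0}\big)^2,\qquad\cN(F)=\int\min(F^2/f_0,|F|).
\]
Then $\cN(f_\theta-f_0)\asymp H^2(\theta)$ and $\cN(|F|+|G|)\le4\cN(F)+4\cN(G)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{tail}
 \int_{|x|>R}|F|\le CR^{-\alpha_0/2}\cN(F)^{1/2}+\cN(F).
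\end{equation}

\begin{lemma}\label{lem:hel}
Let $\theta\in\Theta_0$, $u=\theta-\theta_0$ and $r_\theta=f_\theta-f_0-Df_0[u]$. Let $\delta>0$ be sufficiently small, and write $\lesssim$ for an inequality up to a factor $C\log^C(1/\delta)$.

{\rm(a)} If $\|f_\theta-f_0\|_1\le\delta$, then $\|Lr_\theta\|_1+\|r_\theta\|_\infty\lesssim\delta^2$.

{\rm(b)} If $H(\theta)\le\delta$ and $|v|_\infty\le1$, then $\cN(Df_\theta[v-u]-Df_0[v])\lesssim\delta^2$.
\end{lemma}

Lemmas \ref{lem:one} and \ref{lem:hel} are proved in the appendix.

\subsection{Behavior of score functions and the Fisher information}
The score in the direction $v$ is $\dot\ell_v=Df_0[v]/f_0$. It has mean zero under $P_0$, and $|\dot\ell_v|\le C|v|_\infty L$ by Lemma \ref{lem:reg}. The Fisher information operator $I$ is defined by $\langle Iv,u\rangle=\int\dot\ell_v\dot\ell_uf_0$.

The scale direction will play a special role. By \eqref{scal}, the parameter of $f_0^\tau$ is a smooth curve in $\mathcal U$. Let $v_*$ be its derivative at $\tau=0$, so that
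\[
 \dot\ell_{v_*}(x)=d+x\cdot\nabla\log f_0(x).
\]
We put $g_*=Iv_*$ and define $g_\tau$ by $\langle g_\tau,u\rangle=\int(f_0^\tau/f_0)Df_0[u]$.

\begin{proposition}\label{prop:inf}
{\rm(a)} We have $\langle Iu,u\rangle\asymp|u|^2_{-\alpha_0/2}$, so that $I$ is an isomorphism of $V_{-\alpha_0/2}$ onto $V_{\alpha_0/2}$.

{\rm(b)} For every integer $j\ge0$, $I^{-1}$ maps $V_{j+\alpha_0/2}$ boundedly into $V_{j-\alpha_0/2}$. In particular $|I^{-1}g|_\infty\le C|g|_{d+1}$.

{\rm(c)} The element $g_*$ is smooth, and $|g_\tau-\tau g_*|_{d+1}\le C\tau^2$ for $0\le\tau\le1$.

{\rm(d)} For every direction $u$, $|Df_0[u](x)|\le C(1+|x|)^{d+1}|u|_{-d-1}$.
\end{proposition}

\begin{proof}
Write $\alpha=\alpha_0$.

(a) We have $\langle Iu,u\rangle\asymp\|Df_0[u]\|_w^2$, so Lemma \ref{lem:reg} gives the upper bound. Conversely, let $u=(u_\alpha,u_\mu,h)$ with $h$ a polynomial and $\|Df_0[u]\|_w\le1$. By Lemma \ref{lem:reg}(a) and \eqref{alg},
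\[
 \|\cF^{-1}(\chi D\psi_0[u])\|_w\le C_\chi,\qquad\chi\in C_c^\infty(\R^d).
\]
In particular $|D\psi_0[u]|\le C$ on $B_2$. By \eqref{low}, $u_\alpha$, $u_\mu$, $\Pi_0h$ and $\Pi_1h$ are bounded. The last display therefore also holds with $h$ in place of $u$.

For $k\ge2$, the Funk--Hecke formula and Weber's Bessel integral give the classical identity (cf. \cite{PS})
\[
 D\psi_0[\Pi_kh](t)=m_k|t|^\alpha\,\Pi_kh(t/|t|),\qquad m_k=\frac{c_\alpha i^k\pi^{d/2}\,\Gamma((k-\alpha)/2)}{2^\alpha\,\Gamma((k+d+\alpha)/2)}.
\]
Here $|m_k|\asymp k^{-\alpha-d/2}$. Take a nonzero radial $\chi$ supported in an annulus, and let $F_k=\cF^{-1}(\chi D\psi_0[\Pi_kh])$. The Fourier transform preserves the degree, so the $F_k$, $k\geq0$, are orthogonal for $\|\cdot\|_w$. For $k\ge2$, Plancherel's theorem gives $\|F_k\|_2\asymp|m_k||\Pi_kh|_0$, and the angular part of $\nabla\cF F_k$ gives $\int|x|^2|F_k|^2\ge ck^2\|F_k\|_2^2$. Since $d+\alpha\ge2$, Jensen's inequality yields
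\[
 \|F_k\|_w^2\ge ck^{d+\alpha}\|F_k\|_2^2\ge ck^{-\alpha}|\Pi_kh|_0^2.
\]
Summing over $k$, we obtain $|u|_{-\alpha/2}\le C$.

(b) Differentiate \eqref{der} repeatedly in $\mu$ and $\lambda$, and apply Lemma \ref{lem:reg}(a),(b). By Taylor's formula, the maps
\[
 \theta\mapsto f_\theta/w\in L^\infty,\qquad\theta\mapsto Df_\theta\in\mathcal L\big(V_{-\alpha/2},L^2(1/w)\big)
\]
are infinitely Fr\'echet differentiable on $\mathcal U$. Hence so is the information operator $I_\theta$.

A rotation $O$ acts by $U_O(\alpha,\mu,\Lambda)=(\alpha,O\mu,\Lambda\circ O^{-1})$, and $f_{U_O\theta}=f_\theta\circ O^{-1}$. Therefore
\[
 U_OI^{-1}g=I_{U_O\theta_0}^{-1}U_Og.
\]
The map $O\mapsto U_O\theta_0\in\mathcal U$ is smooth because $\lambda_0$ is. Also, $\Delta_S$ is the sum of the squares of the generators of rotations. So $O\mapsto U_Oz\in V_s$ is of class $C^j$ exactly when $z\in V_{s+j}$, with equivalent norms. This proves the first claim. For the second take $j=d$ and note that $d-\alpha/2>q/2$.

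(c) By the same argument, $(\tau,O)\mapsto U_Og_\tau\in V_{\alpha/2}$ is smooth. Hence $\tau\mapsto g_\tau$ is smooth with values in every $V_j$. It vanishes at $0$, where its derivative is $g_*$.

(d) We have $T^0_{\delta_{O\xi}}f_0(x)=T^0_{\delta_\xi}f_{U_O^{-1}\theta_0}(O^{-1}x)$. Differentiation in $O$ shows that $\xi\mapsto T^0_{\delta_\xi}f_0(x)$ has $C^{d+1}(S)$ norm at most $C(1+|x|)^{d+1}$.
\end{proof}

For $g\in V_{d+1}$ and $v=I^{-1}g$ we have
\begin{equation}\label{riesz}
 \int\dot\ell_v\,Df_0[u]=\langle g,u\rangle.
\end{equation}
This identity and the one defining $g_\tau$ hold also when $\sigma$ is singular, because both sides integrate a continuous function of $\xi$ against $\sigma$.

\section{Consistency and asymptotic normality of MLE}\label{sec:main}
Let $X_1,\dots,X_n$ be i.i.d. with law $P_0$ and empirical measure $\Pn$. Let $\cC\subset\Theta$ be any compact set with $\theta_0$ in its interior. The likelihood is continuous on $\cC$, and $\hat\theta_n$ denotes any measurable maximizer. For $g\in V_{d+1}$ put
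\[
 R_n(g)=\langle g,\hat\theta_n-\theta_0\rangle-\Pn\dot\ell_{I^{-1}g},\qquad\kappa=\frac{\alpha_0}{\alpha_0+d-1}.
\]
The functionals $\langle g,\theta\rangle$ include $\alpha$, the coordinates of $\mu$, and the integrals of smooth functions against $\Lambda$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $0<\alpha_0<2$, and let the true spectral measure have a positive $C^\infty$ density.

{\rm(i)} MLE is consistent, and for every $\eps>0$
\[
 \sup_{|g|_{d+1}\le1}|R_n(g)|=O_P(n^{-\kappa+\eps}).
\]

{\rm(ii)} If $\alpha_0>d-1$, then for every $g\in V_{d+1}$
\begin{equation}\label{clt}
 \sqrt n\,\langle g,\hat\theta_n-\theta_0\rangle\stackrel d\to N\big(0,\langle g,I^{-1}g\rangle\big).
\end{equation}

{\rm(iii)} If $\alpha_0\le d-1$, then there are $c>0$ and a sequence of sample sizes $n\to\infty$ along which
\[
 P\big(R_n(g_*)\ge cn^{-\kappa}\big)\to1.
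\]
In particular \eqref{clt} fails for the smooth functional $g_*$. If $\alpha_0<d-1$, then $\sqrt n\,\langle g_*,\hat\theta_n-\theta_0\rangle\to\infty$ in probability along this sequence.
\end{theorem}

The variance in \eqref{clt} is the Cram\'er--Rao bound in the submodel $t\mapsto\theta_0+tI^{-1}g$, and $\dot\ell_{I^{-1}g}$ is the efficient influence function in the sense of \cite[Chapter 25]{vdV}. If $P_0$ is rotation invariant, so is $g_*$, and $\langle g_*,\theta\rangle$ is a linear combination of $\alpha$ and $\Lambda(S)$. In that case the failure in (iii) already concerns the pair formed by the index and the total mass.

The defect can be removed in every dimension.

\begin{theorem}\label{thm:sieve}
Under the same assumptions let $0<\eta<1/(2d-2)$. Let $\tilde\theta_n$ maximize the likelihood over those $\theta\in\cC$ whose spectral measure has a polynomial density of degree at most $n^\eta$. Then, for every $\alpha_0\in(0,2)$ and every smooth $g$,
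\[
 \sqrt n\,\langle g,\tilde\theta_n-\theta_0\rangle=\sqrt n\,\Pn\dot\ell_{I^{-1}g}+o_P(1)\stackrel d\to N\big(0,\langle g,I^{-1}g\rangle\big).
\]
\end{theorem}

In the proofs we put
\[
 K=n^{1/(\alpha_0+q)},\qquad\delta^2=K^{-\alpha_0}=K^q/n=n^{-\kappa}.
\]
We write $A\prec B$, or $A=O_\prec(B)$, if for all $\eps,D>0$ we have $P(|A|>n^\eps B)\le n^{-D}$ for large $n$. For a family of quantities, the exceptional event is the same for all members. For example, $\max_iL(X_i)\prec1$ and $\#\{i:|X_i|>K\}\prec n\delta^2$. The log likelihood ratio and its maximum are
\[
 \varrho_\theta=\log(f_\theta/f_0),\qquad W_n=\max_{\theta\in\cC}\sum_{i\le n}\varrho_\theta(X_i)\ge0.
\]

\begin{proposition}\label{prop:rate}
Simultaneously for all maximizers, $W_n+nH^2(\hat\theta_n)\prec n\delta^2$.
\end{proposition}

\begin{proof}
Let $a=n^{-2}K^{-d}$ and $p(x)=a\min\{1,(K/|x|)^{d+1}\}$, so that $\int p\le Cn^{-2}$. By Lemma \ref{lem:ent} we can split $\cC$ into $N$ cells, with $\log N\prec n\delta^2$, such that densities from one cell differ by at most $a$ on $B_K$. In the $j$th cell choose $\theta_j$ with $H^2(\theta_j)$ within $1/n$ of the supremum over the cell. Put
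\[
 U=\sum_{j\le N}e^{nH^2(\theta_j)/2}\prod_{i\le n}\Big(\frac{f_{\theta_j}+p}{f_0}(X_i)\Big)^{1/2},\qquad Z=\sum_{|X_i|>K}\log\frac{C}{p(X_i)},
\]
where $C$ bounds all the densities. Each factor in the product has mean at most $1-H^2(\theta_j)/2+C/n$. Hence $\E U\le CN$. Also $Z\prec n\delta^2$. For $\theta$ in the $j$th cell, $f_\theta\le f_{\theta_j}+p$ on $B_K$ and $f_\theta\le(f_{\theta_j}+p)C/p$ elsewhere. Thus
\[
 \sum_i\varrho_\theta(X_i)+nH^2(\theta)\le1+Z+2\log U,\qquad\theta\in\cC,
\]
and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of consistency]
By compactness and identifiability, $H$ is bounded below on the part of $\cC$ outside any neighborhood of $\theta_0$. So Proposition \ref{prop:rate} gives consistency.
\end{proof}

The same argument applies to $\Theta_0$. Outside an event of probability $O(n^{-D})$, the maximizers over $\cC$ and over $\Theta_0$ therefore lie in the interior of $\cC\cap\Theta_0$, and the two sets of maximizers coincide. \emph{From now on we take $\cC=\Theta_0$.} By Lemma \ref{lem:one}, $|\varrho_\theta|\le CL$ on $\Theta_0$.

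We need one empirical process bound. Let $Y_1,\dots,Y_n$ be i.i.d. with a law $Q$, which may depend on $n$, and let $1\le R\le K$. Let $G$ range over functions $\Phi_n(x,F_1(x),F_2(x),F_3(x))1_{B_R}(x)$ with $F_j\in\mathcal G$. Assume that $|G|\le b$, where $b\ge1$, and that $\Phi_n$ is $n^C$-Lipschitz in its last three arguments. Apply Bernstein's inequality on a net from Lemma \ref{lem:ent}, whose mesh is a large negative power of $n$. This gives, simultaneously for all $G$,
\begin{equation}\label{bern}
 \frac1n\sum_iG(Y_i)-QG\prec\Big(\frac{R^q}n\,QG^2\Big)^{1/2}+\frac{bR^q}n.
\end{equation}
Since $f_\theta\ge n^{-C}$ on $B_K$, we may use logarithms of densities and quotients by densities in $G$.

\begin{proof}[Proof of the expansion and of asymptotic normality]
Write $f=f_{\hat\theta_n}$ and $u=\hat\theta_n-\theta_0$. For small $c>0$, all $v$ with $|v|_\infty\le c$ satisfy $\theta_0+v\in\Theta_0$. The bounds below hold simultaneously for these $v$. Let $F=Df_{\hat\theta_n}[v-u]$. The likelihood cannot increase along the segment from $\hat\theta_n$ to $\theta_0+v$, so $\Pn(F/f)\le0$.

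Fix $\eps>0$ and let $b=n^\eps$. Define
\[
 G=\max\{-b,\min(b,F/f)\}-\dot\ell_v.
\]
By Lemma \ref{lem:one}, outside an event of probability $O(n^{-D})$ we have $F/f\ge-b$ at all observations. Hence
\begin{equation}\label{kkt}
 \Pn\dot\ell_v+\Pn G\le0.
\end{equation}

We now compute $\Pn G$. Put $z=(|F-\dot\ell_vf_0|+|f-f_0|)/f_0$. Proposition \ref{prop:rate} and Lemma \ref{lem:hel}(b) give
\[
 \int\min(z^2,z)f_0\prec\delta^2.
\]
On $B_K$ we have $|\dot\ell_v|\le b/4$ for large $n$, so $|F-\dot\ell_vf|\le bzf_0/4$. Where $z\le1/2$ there is no truncation, and $Gf=F-\dot\ell_vf$. Where $z>1/2$ we use $|G|\le2b$. In both cases, on $B_K$,
\[
 G^2\le Cb^2\min(z^2,z),\qquad|Gf_0-(F-\dot\ell_vf)|\le Cb\min(z^2,z)f_0.
\]
The observations outside $B_K$ contribute $O_\prec(b\delta^2)$ to $\Pn G$. So \eqref{bern} with $R=K$ yields
\[
 \Pn G=\int_{B_K}(F-\dot\ell_vf)+O_\prec(b\delta^2).
\]
Next, $|F-\dot\ell_vf|\le|F-\dot\ell_vf_0|+CL|f-f_0|$. By \eqref{tail}, its integral over $|x|>K$ is $O_\prec(\delta^2)$. Here the factor $L$ is harmless, because the integral of $L(f+f_0)$ over $|x|>n^C$ is at most $1/n$ for large $C$. Since $\int F=0$, we conclude that $\Pn G=-\int\dot\ell_vf+O_\prec(b\delta^2)$.

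Insert this into \eqref{kkt}, and do the same for $-v$. As $\eps$ is arbitrary,
\[
 \Pn\dot\ell_v-\int\dot\ell_v(f-f_0)\prec\delta^2.
\]
Since $\|f-f_0\|_1\le2H(\hat\theta_n)$, Lemma \ref{lem:hel}(a) allows us to replace $f-f_0$ by $Df_0[u]$. By Proposition \ref{prop:inf}(b) we may take for $v$ a fixed small multiple of $I^{-1}g$. Then \eqref{riesz} gives
\begin{equation}\label{exp}
 \sup_{|g|_{d+1}\le1}|R_n(g)|\prec\delta^2.
\end{equation}
This proves (i). If $\alpha_0>d-1$, then $\kappa>1/2$, and (ii) follows from the central limit theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sieve}]
Let $J=\lfloor n^\eta\rfloor$. We repeat the proofs above with $\delta^2=J^q/n$ and $K=\delta^{-2/\alpha_0}$. The bound $\#\{i:|X_i|>K\}\prec n\delta^2$ still holds, and two changes are needed.

First, $\theta$ and $\theta'$ now range over a bounded subset of a space of dimension $O(J^q)$, normed by total variation. The functions $f_\theta$ and $Df_\theta[\theta'-\theta]$ are Lipschitz in these parameters for the supremum norm. Their entropy at any polynomial accuracy is thus $O(J^q\log n)\prec n\delta^2$. This replaces Lemma \ref{lem:ent}, and \eqref{bern} holds with $J^q$ in place of $R^q$.

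Second, $\theta_0$ and $v=cI^{-1}g$ are smooth. Their projections on degrees at most $J$ therefore approximate them in $|\cdot|_\infty$ within $O(n^{-D})$, for every $D$. Comparison with the projection of $\theta_0$ gives $W_n\ge-1$, which suffices for the Hellinger bound. In \eqref{kkt} we use the segments towards the projections of $\theta_0\pm v$, which changes $\pm v$ by $O(n^{-D})$.

The remainder is then $O_\prec(J^q/n)$. This is $o_P(n^{-1/2})$ because $\eta q<1/2$.
\end{proof}

\section{Bias of MLE for $\alpha\le d-1$}\label{sec:bias}
In this section we prove Theorem \ref{thm:main}(iii). We return to $K=n^{1/(\alpha_0+q)}$ and $\delta^2=K^q/n$, and write
\[
 \alpha=\alpha_0,\quad f=f_{\hat\theta_n},\quad u=\hat\theta_n-\theta_0,\quad\varrho=\varrho_{\hat\theta_n},\quad y=f/f_0-1.
\]
Since $|\varrho|\le CL$,
\begin{equation}\label{log}
 \varrho^2\le CL^2\min(y^2,|y|),\qquad|\varrho-y|\le CL\min(y^2,|y|).
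\end{equation}
Using the first bound on $B_K$ and $|\varrho|\le CL$ outside, we get $P_0\varrho^2\prec\delta^2$. We first show that the likelihood ratio statistic is large and concentrated.

\begin{lemma}\label{lem:W}
There is $c_0>0$ such that $\E W_n\ge2c_0K^q$ for large $n$. Moreover $\mathrm{Var}\,W_n\le C_\eps n^\eps K^q$ for every $\eps>0$.
\end{lemma}

\begin{proof}
Take at least $cK^q$ disjoint caps of radius $1/K$. On each of them put a rescaled copy $b_j$ of a fixed smooth bump function, and let $h_j=K^{-2}\Delta_Sb_j$. Then $|h_j|_\infty\le C$, $|h_j|_0^2\asymp K^{-q}$ and $|h_j|_1^2\le CK^{2-q}$. By interpolation, $|h_j|^2_{-\alpha/2}\ge cK^{-\alpha-q}=c/n$. By Proposition \ref{prop:inf}(a), the sum $\Sigma_j=\sum_i\dot\ell_{h_j}(X_i)$ has variance at least $c$. Its terms are bounded and centered, so $\E\Sigma_j^4\le C(\E\Sigma_j^2)^2$. Hence $\E|\Sigma_j|\ge c$.

Let $h=a\sum_j\mathrm{sign}(\Sigma_j)h_j$ with a small constant $a>0$, so that $\theta_0+h\in\Theta_0$. From the identity $\Delta_S(1-r^{-2}\Delta_S)^{-1}=r^2\{(1-r^{-2}\Delta_S)^{-1}-1\}$ we obtain
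\[
 |\cE h|\le Ca\,e_K,\qquad e_K(x)=\min\{1,(1+|x|)^2/K^2\}.
\]
The nonrandom function $M=w*(we_K)$ satisfies $M\le Cw$ and $\int M\le CK^{-\alpha}$. On the segment from $\theta_0$ to $\theta_0+h$, Lemma \ref{lem:reg}(b) gives $|Df_\theta[h]|\le CaM$ and $|D^2f_\theta[h,h]|\le Ca^2M$. Therefore $\varrho_{\theta_0+h}\ge\dot\ell_h-Ca^2M/w$, and
\[
 \E W_n\ge a\sum_j\E|\Sigma_j|-Ca^2nK^{-\alpha}\ge(ca-Ca^2)K^q.
\]
This proves the first claim.

Let $W^{(i)}$ and $\hat\theta^{(i)}$ be computed without $X_i$. Then
\[
 \varrho_{\hat\theta^{(i)}}(X_i)\le W_n-W^{(i)}\le\varrho(X_i).
\]
The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
\[
 \mathrm{Var}\,W_n\le\sum_i\E(W_n-W^{(i)})^2\le n\E P_0\varrho^2_{\hat\theta_{n-1}}+n\E\Pn\varrho^2.
\]
We know that $P_0\varrho^2\prec\delta^2$, and then \eqref{bern} gives $\Pn\varrho^2\prec\delta^2$. These bounds pass to expectations, since $|\varrho|\le CL$ and $L(X_1)$ has all moments.
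\end{proof}

Assume from now on that $\alpha\le q$, that is, $n^{-1/2}\le\delta^2$. The functional $g\mapsto\Pn\dot\ell_{I^{-1}g}$ is an average of centered i.i.d. elements of the Hilbert space $V_{-d-1}$, with norms at most $CL(X_i)$. Its norm is thus $O_\prec(n^{-1/2})$, and \eqref{exp} implies
\begin{equation}\label{weak}
 |u|_{-d-1}\prec\delta^2.
\end{equation}
It follows that the Hellinger error comes from the far tails, in the following sense.

\begin{lemma}\label{lem:save}
There is $c_1>0$ such that
\[
 \|r_{\hat\theta_n}\|_1+\int(1+|x|)^{-\alpha/2}\min(y^2,|y|)f_0\prec n^{-c_1}\delta^2.
\]
\end{lemma}

\begin{proof}
By \eqref{weak}, Proposition \ref{prop:inf}(d) and Lemma \ref{lem:hel}(a), we have $|f-f_0|\prec(1+|x|)^{d+1}\delta^2$ simultaneously for all $x$. Let $R$ be a small positive power of $n$. Splitting at $|x|=R$, we bound the integral in the lemma by $O_\prec(R^C\delta^4+R^{-\alpha/2}\delta^2)$. Likewise \eqref{tail} gives
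\[
 \|f-f_0\|_1\prec R^C\delta^2+R^{-\alpha/2}\delta\prec n^{-c}\delta.
\]
A second application of Lemma \ref{lem:hel}(a) now bounds $\|r_{\hat\theta_n}\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Let $\beta=n^{-\eta}$ and $\tau=\beta^3$, where the small constant $\eta>0$ is chosen below. If $Y_1,\dots,Y_n$ are i.i.d. with a law $Q$ such that $Q\le CP_0$ on $\R^d$, then \eqref{bern} gives
\begin{equation}\label{sum}
 \sum_{Y_i\in B_R}\varrho(Y_i)=n\int_{B_R}\varrho\,dQ+O_\prec\big((RK)^{q/2}\big),\qquad1\le R\le K.
\end{equation}
Since \eqref{bern} is uniform in $\theta$, the $Y_i$ need not be independent of $\hat\theta_n$.

\emph{Step 1: shrinking the sample.} Let $\phi(t)=\sum_i\varrho(e^{-t}X_i)$, so that $\phi(0)=W_n$. We may assume that $\hat\theta_n$ is an interior point of $\Theta_0$. Then small dilations of $f$ belong to the model, and so $\Pn(d+x\cdot\nabla\log f)=0$. Hence $\phi'(0)=n\Pn\dot\ell_{v_*}$.

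For any nonrandom $t=t_n\in[0,1]$, we use \eqref{sum} with $R=K$, then \eqref{log} and \eqref{tail}, and then Lemma \ref{lem:hel}(a). This gives
\[
 \phi(t)=n\int(f-f_0)\frac{f_0^t}{f_0}+O_\prec(K^q)=n\langle g_t,u\rangle+O_\prec(K^q)\prec K^q,
\]
where the last bound follows from \eqref{weak} and Proposition \ref{prop:inf}(c). By Lemma \ref{lem:one}, $\sup_{[0,1]}|\phi^{(j)}|\prec n$ for every $j$. Polynomial interpolation at $0,\beta,\dots,J\beta$, with a large fixed $J$, yields
\[
 \sup_{[0,\beta]}|\phi''|\le C\beta^{-2}\max_{j\le J}|\phi(j\beta)|+C\beta^{J-1}\sup_{[0,1]}|\phi^{(J+1)}|\prec\beta^{-2}K^q.
\]
Consequently the points $Y_i=e^{-\tau}X_i$ satisfy
\begin{equation}\label{step1}
 \sum_i\varrho(Y_i)=W_n+\tau n\Pn\dot\ell_{v_*}+O_\prec(\tau\beta K^q).
\end{equation}

\emph{Step 2: comparison with a smaller sample.} Add a point $\dagger$ to $\R^d$ and set $\varrho(\dagger)=0$. Independently for each $i$, couple $Y_i$ maximally with a variable $Z_i$ of law $e^{-\alpha\tau}P_0+(1-e^{-\alpha\tau})\delta_\dagger$. Let $n'$ be the number of $Z_i\ne\dagger$. Given $n'$, these points form an i.i.d. sample from $P_0$. Its likelihood ratio statistic $W'$ satisfies $W'\ge\sum_i\varrho(Z_i)$.

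Let $R=K^{3/4}$. By Lemma \ref{lem:reg}(c), the probability that $Y_i\ne Z_i$ and one of them lies in $\R^d\setminus B_R$ is at most $CR^{-3\alpha/2}$. So the sums of $\varrho$ over the $Y_i$ and over the $Z_i$ outside $B_R$ differ by $O_\prec(K^{q-\alpha/8}+1)$. Inside $B_R$ we apply \eqref{sum} to both samples. Thus, for some $c_2>0$ not depending on $\eta$,
\[
 \sum_i\varrho(Z_i)-\sum_i\varrho(Y_i)=n\int_{B_R}\varrho\,(e^{-\alpha\tau}f_0-f_0^\tau)+O_\prec(n^{-c_2}K^q).
\]
We change the integral in three steps:
\begin{itemize}
\item we replace $\varrho$ by $y$, using \eqref{log} and Lemmas \ref{lem:reg}(c) and \ref{lem:save};
\item we extend it to $\R^d$, with error $O_\prec(R^{-\alpha}\delta)=O_\prec(K^{-\alpha/4}\delta^2)$ by Lemma \ref{lem:reg}(c) and \eqref{tail};
\item we replace $yf_0=f-f_0$ by $Df_0[u]$, using Lemma \ref{lem:save}.
\end{itemize}
After decreasing $c_2$, each error is $O_\prec(n^{-c_2}\delta^2)$. Since $\int Df_0[u]=0$, the resulting integral is
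\[
 -\langle g_\tau,u\rangle=-\tau\langle g_*,u\rangle+O_\prec(\tau^2\delta^2),
\]
by Proposition \ref{prop:inf}(c) and \eqref{weak}. Now choose $\eta$ with $4\eta<\min\{c_2,(1-\kappa)/2\}$. Together with \eqref{step1} we obtain
\begin{equation}\label{key}
 \tau nR_n(g_*)\ge W_n-W'-o_P(\tau K^q).
\end{equation}

\emph{Step 3: choice of the sample sizes.} Let $a_n=\E W_n$, and recall that $K^q=n^{1-\kappa}$. With probability tending to one, $n/2\le n'\le n(1-\alpha\tau/2)$. Apply the variance bound of Lemma \ref{lem:W} to $W_n$ and, conditionally on $n'$, to $W'$. By the choice of $\eta$,
\[
 W_n-W'=a_n-a_{n'}+o_P(\tau K^q).
\]
By the same lemma, $a_n-c_0n^{1-\kappa}\to\infty$. Hence there are infinitely many $n$ at which this sequence is at least as large as all its earlier terms. For these $n$, with probability tending to one,
\[
 a_n-a_{n'}\ge c_0\big(n^{1-\kappa}-(n')^{1-\kappa}\big)\ge\tfrac12c_0(1-\kappa)\alpha\,\tau K^q.
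\]
Now \eqref{key} gives $P(R_n(g_*)\ge cn^{-\kappa})\to1$ along this sequence. The remaining assertions follow because $\kappa\le1/2$ and $\sqrt n\,\Pn\dot\ell_{v_*}$ converges to the normal law in \eqref{clt} for $g=g_*$.
\end{proof}

\section{Discussion and future works}\label{sec:disc}
For bivariate laws with $\alpha>1$, Theorem \ref{thm:main} justifies maximizing the likelihood over the spectral measure without any smoothing. In all other multivariate cases some restriction is needed for efficiency, and Theorem \ref{thm:sieve} provides one that does not depend on $\alpha$. The following questions are not settled here.
\begin{enumerate}
\item Size of the bias. The lower bound is proved along a sequence of sample sizes, which suffices to disprove \eqref{clt} and to identify the exponent. We expect that $n^\kappa R_n(g_*)$ converges to a positive constant along all $n$.
\item Individual parameters. We locate the bias through the functional dual to the scale direction. We do not know for which laws $\hat\alpha_n$ or $\hat\mu_n$ alone is affected.
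\item Singular true spectral measures. The proof of Proposition \ref{prop:rate} uses only the tail bound of $P_0$. So consistency and the Hellinger rate hold at every point of $\cC$, including discrete spectral measures. The limit law at such points is open.
\item The ends of the range of $\alpha$. Compactness of $\cC$ excludes $\alpha\to0$ and $\alpha\to2$, which are irregular already for $d=1$; see \cite{Du} and \cite[Section 5]{Ma}.
\end{enumerate}

\appendix
\section{Technical lemmas}
\subsection{Proof of Lemma \ref{lem:one}}
Let $\xi_j\in S_j$ for $0\le j\le d$. As the caps are small, $\xi_1,\dots,\xi_d$ is a well-conditioned basis in which $-\xi_0$ has coordinates at least $c$. Let $r_0\in[C(1+|x|),2C(1+|x|)]$ with $C$ large. Then $x-r_0\xi_0=\sum_{j\ge1}r_j\xi_j$ with $1<r_j\le C'(1+|x|)$. Integrating over $r_0$ and the $\xi_j$, we find
\[
 \nu_1^{*(d+1)}(dx)\ge c(1+|x|)^{-\alpha-d(1+\alpha)}dx.
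\]
By \eqref{cp} this proves the lower bound for $f_\theta$.

For the other bounds we use the principle that high convolution powers have well-behaved scores (cf. \cite{Bo}). Let $f^{[t]}$ be the density with ch.f. $\varphi_\theta^t$. Let $A$ be one of $\partial_i$, $T^0_\Lambda$, $T^1_\Lambda$, and let $\Lambda'$ be the spectral measure of $\theta'$. All operators are taken at the index of $\theta$. We claim that for fixed $t,D>0$ and all $0<\eta\le1$,
\begin{equation}\label{claim}
 |Af^{[t]}|\le C(\eta^{-4}f^{[t]}+\eta^D),\qquad T^0_{\Lambda'}f^{[t]}\ge-C(\eta^{-4}f^{[t]}+\eta^D).
\end{equation}

Let $G=f^{[t/N]}$ with a large integer $N$. Take a smooth $\zeta$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $G_1=G\,\zeta(G/\eta)$ and $G_2=G-G_1$. Both have $C^2$ norm at most $C/\eta$. The tail bound gives $\int G_2\le\int\min(G,2\eta)\le C\eta^{\alpha/(d+\alpha)}$. We have
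\[
 f^{[t]}=G_2^{*N}+G_1*M,\qquad M=\sum_{j<N}G_2^{*j}*G^{*(N-1-j)}\le NG^{*(N-1)}.
\]
Each of the operators, applied to $G_2^{*N}$, gives at most $C\eta^{-1}\|G_2\|_1^{N-1}\le C\eta^D$ in absolute value, if $N$ is large.

If $G(x)\ge\eta/2$, each of the operators applied to $G_1$ is at most $C\eta^{-2}G(x)$ in absolute value at $x$. If $G(x)<\eta/2$, then $G_1$ vanishes within distance $c\eta$ of $x$. In this case $\partial_iG_1(x)=0$ and $T^0_{\Lambda'}G_1(x)\ge0$. Moreover, if $\nu^\eta$ is the restriction of $\nu$ to $\{|y|>c\eta\}$, then for $l=0,1$
\[
 |T^l_\Lambda G_1(x)|\le C\int G(x-y)(1+|\log|y||)\nu^\eta(dy)\le C\eta^{-1}G*\nu^\eta(x)+C\eta^D.
\]
The last step follows by splitting at $|y|=e^{1/\eta}$.

After convolution with $M$, it remains to show that $f^{[t]}*\nu^\eta\le C(\eta^{-3}f^{[t]}+\eta^D)$. The density $f^{[t]}$ is the convolution of a bounded density with the compound Poisson law of intensity $t\nu^\eta/2$, whose total intensity is at most $C\eta^{-2}$. Convolution with $t\nu^\eta/2$ amounts to multiplying the $j$th term of the Poisson series by $j$. The terms with $j\le\eta^{-3}$ contribute at most $\eta^{-3}f^{[t]}$, and the others contribute $O(\eta^D)$. This proves \eqref{claim}.

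For a product of operators of type $A$ we write
\[
 A_1\cdots A_jf_\theta=(A_1f^{[1/j]})*\cdots*(A_jf^{[1/j]}).
\]
The factors are bounded in $L^1$, so \eqref{claim} bounds this by $C(\eta^{-4j}f_\theta+\eta^{D-4j})$ in absolute value. Take $\eta=(1+|x|)^{-\eps/(4j)}$ and $D$ large. The lower bound for $f_\theta$ then gives
\[
 |A_1\cdots A_jf_\theta|\le C(1+|x|)^\eps f_\theta,\qquad T^0_{\Lambda'}f_\theta\ge-C(1+|x|)^\eps f_\theta.
\]
By \eqref{der}, this proves the bound for $Df_\theta[\theta'-\theta]$. By \eqref{scal}, $(x\cdot\nabla)^jf_\theta$ is a linear combination of $f_\theta$ and such products, with bounded coefficients. The chain rule completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:hel}}
We prove both parts together. For (a) let $\|\cdot\|$ be the $L^1$ norm, and for (b) let
\[
 \|F\|=\inf\{\|F_1\|_w+\delta^{-1}\|F_2\|_1:F=F_1+F_2\}.
\]
In both cases the norm is complete and monotone in $|F|$. By \eqref{alg}, with constants independent of $\delta$,
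\[
 c\|F\|_1\le\|F\|\le C\min(\|F\|_w,\delta^{-1}\|F\|_1),\qquad\|F*G\|\le C\|F\|\|G\|.
\]
The dilation $F\mapsto\rho^dF(\rho\,\cdot)$ has norm at most $\rho^{d/2}$ for $\rho\ge1$. In case (b), $\cN(F)\le C\delta^2$ implies $\|F\|\le C\delta$, as one sees by splitting according to $|F|\le f_0$. Conversely $\|F\|\lesssim\delta$ implies $\cN(F)\lesssim\delta^2$. So in both cases $\|f_\theta-f_0\|\le C\delta$.

We write $\|F\|_{(j)}=\sum_{|\gamma|\le j}\|\partial^\gamma F\|$ and $u=(\alpha-\alpha_0,\mu-\mu_0,\sigma)$. Sobolev's inequality gives $\sup_{z\in B_2}|F(x-z)|\le C\sum_{|\gamma|\le d}1_{B_3}*|\partial^\gamma F|(x)$. Hence, for a distribution $\mathcal T$,
\begin{equation}\label{local}
 |\mathcal T(\phi)|\le\|\phi\|_{C^j(B_2)}\ \text{ for all }\phi\qquad\text{implies}\qquad\|\mathcal T*F\|\le C\|F\|_{(j+d)}.
\end{equation}
For bounded $h$ and an index near $\alpha_0$, the kernel of $T^l_h$ is the sum of such a distribution of order $2$ and a function of bounded $\|\cdot\|_w$ norm. Thus
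\begin{equation}\label{Th}
 \|T^l_hF\|\le C|h|_\infty\|F\|_{(d+2)},\qquad l\le2.
\end{equation}

\emph{Step 1: taking the logarithm.} Let $\chi\in C_c^\infty(B_2)$ equal $1$ on $B_1$, and put
\[
 Z=\cF^{-1}\big(\chi(\cdot/2)/\varphi_0\big)*(f_\theta-f_0).
\]
By Lemma \ref{lem:reg}(a), $\|Z\|\le C\delta$. On $B_2$ we have $\cF Z=e^{\psi_\theta-\psi_0}-1$. So the series $\sum_{j\ge1}(-1)^{j-1}Z^{*j}/j$ has norm at most $C\delta$, and by continuity its Fourier transform is $\psi_\theta-\psi_0$ on $B_2$. In particular $|\psi_\theta-\psi_0|\le C\delta$ there, and \eqref{low} gives
\begin{equation}\label{fin}
 |\alpha-\alpha_0|+|\mu-\mu_0|+\Big|\int\xi\,d\sigma\Big|\le C\delta.
\end{equation}
Let $\Psi(t)=\int\omega_\alpha(t\cdot\xi)\sigma(d\xi)$. It differs from $\psi_\theta-\psi_0$ by $\psi_{(\alpha,\mu,\lambda_0)}-\psi_0$. By \eqref{Th} and \eqref{fin}, we obtain $\|\cF^{-1}(\chi\Psi)\|\le C\delta$.

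\emph{Step 2: high frequencies.} By \eqref{scal}, \eqref{fin} and the bound for dilations,
\[
 \|\cF^{-1}(\chi(2^{-j}\cdot)\Psi)\|\le C2^{(2+d/2)j}\delta,\qquad j\ge0.
\]
Let $N=d+1$. A dyadic partition of unity gives $(1+|t|^2)^{-N}=\sum_{j\geq0}\chi_j(t)$, where $\chi_j$ is supported in $B_{2^j}$ and $\|\cF^{-1}\chi_j\|\le C2^{(d/2-2N)j}$. Summing over $j$, we find
\[
 \cF^{-1}\Psi=(1-\Delta)^NY,\qquad\|Y\|\le C\delta.
\]
Away from the origin, $\cF^{-1}\Psi$ is the measure $c_\alpha r^{-1-\alpha}dr\,\sigma(d\xi)$. Testing it against the product of $h(\xi)$ and a fixed radial bump function, we get
\begin{equation}\label{sig}
 \Big|\int h\,d\sigma\Big|\le C\delta\|h\|_{C^{2N}(S)}.
\end{equation}

\emph{Step 3: the operators $T^l_\sigma$.} We show that at every index $a$ between $\alpha_0$ and $\alpha$,
\begin{equation}\label{Ts}
 \|T^l_\sigma F\|\lesssim\delta\|F\|_{(2N+d)},\qquad l\le2.
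\end{equation}
Let $\rho=\delta^{-4/\alpha_0}$. Split the kernel smoothly into parts on $r\le2$, on $1\le r\le2\rho$ and on $r\ge\rho$. We put all terms containing $F(x)$ and $\nabla F(x)$ into the first part.

For $r\le2$, the function $\xi\mapsto\phi(r\xi)-\phi(0)-\sin r\;\xi\cdot\nabla\phi(0)$ has $C^{2N}(S)$ norm at most $Cr^2\|\phi\|_{C^{2N}(B_2)}$. So \eqref{sig} and \eqref{local} bound the first part.

The second part equals $M(1-\Delta)^NY$, where $M$ is the cutoff times $\partial_a^l(c_ar^{-a})/(c_\alpha r^{-\alpha})$. By \eqref{fin}, $\|M\|_{C^{2N}}\lesssim1$. Leibniz's rule writes this part as $\sum_{|\gamma|\le2N}\partial^\gamma(M_\gamma Y)$ with $|M_\gamma|\lesssim1$. Its convolution with $F$ is $\sum_\gamma(M_\gamma Y)*\partial^\gamma F$, which satisfies the required bound.

The third part is a measure of total variation at most $C\delta^2$. Its convolution with $F$ has norm at most $C\delta\|F\|_1$. This proves \eqref{Ts}.

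\emph{Step 4: the densities on the segment.} Let $\theta_s=\theta_0+su$, $0\le s\le1$, with spectral measure $\Lambda_s=\lambda_0+s\sigma$, and let $\nu_1$ refer to $\theta_s$. Take a smooth probability density $k$ supported in $B_{1/2}$. Then $0\le k*\nu_1\le|T^0_{\Lambda_s}k|$, so $\|k*\nu_1\|\le C$ by \eqref{Th} and \eqref{Ts}. Since $|\partial^\gamma p_{\theta_s}|\le C_\gamma w$ and $w\le Cw*k$, the expansion \eqref{cp} yields
\[
 |\partial^\gamma f_{\theta_s}|\le C_\gamma\sum_{j\ge0}\frac{C^j}{j!}\,w*(k*\nu_1)^{*j}.
\]
Hence $\|f_{\theta_s}\|_{(j)}\le C_j$ for every $j$.

\emph{Step 5: conclusion.} All our operators commute with $\partial^\gamma$. Inserting \eqref{Th}, \eqref{fin} and \eqref{Ts} into \eqref{der}, we obtain, uniformly in $s$,
\[
 \|Df_{\theta_s}[u]\|+\|D^2f_{\theta_s}[u,v]\|\lesssim\delta,\qquad\|D^2f_{\theta_s}[u,u]\|_{(d)}\lesssim\delta^2.
\]
The first bound proves (b), because
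\[
 Df_\theta[v-u]-Df_0[v]=\int_0^1D^2f_{\theta_s}[u,v]ds-Df_\theta[u].
\]
The second bound, Taylor's formula and Sobolev's inequality give $\|r_\theta\|_1+\|r_\theta\|_\infty\lesssim\delta^2$. Finally, $\int|x|^{\alpha_0/2}(f_\theta+f_0+|Df_0[u]|)\le C$ by the tail bound and the definition of $T^l_\sigma$. Splitting the integral at a large power of $1/\delta$, we get $\|Lr_\theta\|_1\lesssim\delta^2$. This proves (a).\qed

\end{document}
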